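\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof: }}{\hspace{\stretch{1}}$\square$}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A short proof of the fluid limit for\\
simple matchings with node-based preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ nodes that share a common ranking and take at most one mate each in
an Erd\H{o}s--R\'enyi graph $\mG(N,d/N)$. Mathieu, Postelnicu and Reynier proved
that, for fixed $d$, the rescaled mean-field distribution of the stable mates,
extended to the diagonal, converges uniformly to an explicit density. We prove
this theorem with one double count and one telescoping sum. No Cauchy argument,
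Gr\"onwall lemma or differential equation is needed. For $N\geq 2d$, the proof
shows that the limit is correct within a factor $e^{8d(d+1)/N}$. A separate
elementary argument shows that, for fixed $d$, the true mating probabilities have
the same limit.

\medskip\noindent
\textbf{Keywords:} stable matching, rank distribution, fluid limit, mean field,
double counting.
\end{abstract}

\section{Introduction}

In many matching problems, the participants agree on who is a good partner but
cannot all reach one another. Peer-to-peer networks are a typical example: every
peer wants partners with a high bandwidth, and knows only a few other peers. Such
preferences are called node-based. They produce a single stable configuration, in
which nodes tend to be mated with nodes of similar rank. This effect is known as
stratification.

To quantify it on random graphs, Gai, Mathieu, de Montgolfier and
Reynier~\cite{gai} introduced a mean-field recursion for the probability that two
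given nodes are mates, and conjectured that it has a fluid limit. The main
theorem of Mathieu, Postelnicu and Reynier~\cite[Theorem~1]{mpr} establishes this
limit and gives its expression. Their proof, which is the only one we know of,
answers two questions in turn:
\begin{itemize}
\item \emph{Does a limit exist?} Two system sizes are compared, and Gr\"onwall's
lemma shows that the rescaled solutions are uniformly Cauchy, with the error bound
$16d^2e^{8d}/N$.
\item \emph{What is the limit?} It satisfies a nonlocal partial differential
equation (PDE). An auxiliary function is shown to solve the wave equation, which
reduces the PDE to a nonlinear ordinary differential equation.
\end{itemize}
The same limit is derived in~\cite[Appendix~B]{mpr} for the true probabilities,
from another recursion and another PDE. The convergence step is only sketched in
that case.

Related models appear in other settings. Dyer, Frieze and Pittel~\cite{dfp}
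determined the size of greedy matchings in sparse random graphs. For bipartite
graphs, Mastin and Jaillet~\cite[Section~3]{mj} used the differential equation
method to count the matched nodes in finitely many rank classes, which gives an
integrated form of the same limit. Angel, Holroyd, Hutchcroft and
Levy~\cite{ahhl} related the bipartite stable matching to Mallows permutations,
whose limit density was computed by Starr~\cite{starr}.

\subsection{Contribution}

We prove the theorem of~\cite{mpr} by solving the mean-field recursion directly
at finite $N$, up to a small multiplicative error (Theorem~\ref{th:main}). The
mass of a rectangle of indices can be counted by rows or by columns. Comparing
the two counts gives the increments of an exponential of this mass, and these
increments telescope. The existence of the limit and its expression come out of
the same computation. For $N\geq 2d$, the error is a factor of at most
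$e^{8d(d+1)/N}$, so the formula stays accurate for $d=o(\sqrt N)$.

We also estimate the true probabilities, for one mate per node and any edge
probability $0<p<1$, within a factor $1+6p/(1-p)^3$ (Theorem~\ref{th:exact}).
This takes the mean and the variance of a single Markov chain.

The limit formula is due to~\cite{mpr}, and our tools have precedents.
Linearizing by an exponential is the idea of the Cole--Hopf transformation. The
relevant version, which turns $\phi_{xy}+\phi_x\phi_y=0$ into $(e^\phi)_{xy}=0$,
goes back to Thomas~\cite{thomas}. Borodin and Gorin~\cite{bg} use the
exponential of a height function in the same spirit for the stochastic six-vertex
model. The Markov chain behind Theorem~\ref{th:exact} is an analogue of the arc
chain of Gladkich and Peled~\cite[Section~3.2]{gp}, who express the probability
of a fixed point of a Mallows permutation through it. Our proofs do not use any
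result from these works.

\subsection{Roadmap}

Section~\ref{sec:model} describes the system and Section~\ref{sec:mf} the
mean-field recursion. The two results on node-based preferences are stated in
Section~\ref{sec:nb}. Section~\ref{sec:other} deals with the one-variable
recursion used in~\cite{mpr} for other preferences, and
Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is
Appendix~\ref{app:main}. Appendix~\ref{app:exact}, which is independent of it,
treats the true probabilities.

\section{Model and notation}
\label{sec:model}

The nodes are $1,\ldots,N$, and a smaller label is better. The acceptance graph
$G$ is a $\mG(N,p)$ graph with $0<p<1$, and we put $q=1-p$. A
\emph{configuration} is a matching of $G$, so each node has one mate or is
\emph{single}. An edge $\{i,j\}$ of $G$ is \emph{blocking} if $i$ is single or
has a mate worse than $j$, and $j$ is single or has a mate worse than $i$. A
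configuration without blocking edges is \emph{stable}.

We recall why exactly one configuration is stable.

\paragraph{Uniqueness} If the best node has neighbors, it must be mated with the
best of them, or else their edge is blocking. Remove this pair (or the best node
alone, if it is isolated) and repeat.

\paragraph{Insertion} Let $C_n$ be the stable configuration on $\{1,\ldots,n\}$.
Mate $n+1$ with its best neighbor among the nodes single in $C_n$, if there is
one. No earlier node is worse off, so no edge between earlier nodes is blocking.
Only a single node could want $n+1$, and $n+1$ took the best one it could reach.
The result is therefore the stable configuration $C_{n+1}$.

\medskip
We write $D^*(i,j)$ for the probability that $i$ and $j$ are stable mates, and
$S^*(i,j)=1-\sum_{l<j}D^*(i,l)$. By the insertion procedure, $D^*(i,j)$ does not
depend on $N\geq\max(i,j)$ when $p$ is given, so we regard it as defined for all
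$i,j\geq1$.

For positive numbers, the notation $a=e^{\pm\varepsilon}b$ means
$e^{-\varepsilon}b\leq a\leq e^{\varepsilon}b$. Relations of this form can be
added together without increasing $\varepsilon$.

\section{Mean-field formula}
\label{sec:mf}

Two nodes are stable mates exactly when they are adjacent and neither has a mate
better than the other. Treating these three events as independent leads to the
recursion of~\cite{gai,mpr}:
\begin{equation}
D(i,j)=\begin{cases}
pS(i,j)S(j,i)&\text{if }i\neq j,\\
0&\text{if }i=j,
\end{cases}
\qquad S(i,j)=1-\sum_{l<j}D(i,l).
\label{eq:mf}
\end{equation}
We take~\eqref{eq:mf} as the definition of $D$ and $S$. It determines them for
all $i,j\geq1$, by induction on $i+j$, and it shows that $D(i,j)=D(j,i)$.

\section{Node-based preferences}
\label{sec:nb}

\subsection{Constant degree scaling}

Let $p=d/N$. To scaled ranks $\alpha,\beta\in[0,1]$ we attach the indices
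$i=\lfloor N\alpha\rfloor+1$ and $j=\lfloor N\beta\rfloor+1$. As in~\cite{mpr},
the scaled distribution, with its diagonal filled in, is
\begin{equation}
\tilde{\mD}_N(\alpha,\beta)=\begin{cases}
ND(i,j)&\text{if }i\neq j,\\
d\,S(i,i)^2&\text{if }i=j.
\end{cases}
\label{eq:scaling}
\end{equation}
The function $\tilde{\mD}^*_N$ is defined likewise from $D^*$ and $S^*$. The
limits will be
\[
\mS_\infty(\alpha,\beta)=\frac{e^{d\alpha}}{e^{d\alpha}+e^{d\beta}-1},
\qquad
\mD_\infty(\alpha,\beta)=d\,\mS_\infty(\alpha,\beta)\,\mS_\infty(\beta,\alpha).
\]
They satisfy $0<\mS_\infty\leq1$ and $0<\mD_\infty\leq d$. Dividing numerator and
denominator by $e^{2d\min(\alpha,\beta)}$ gives the form used in~\cite{mpr}:
\[
\mD_\infty(\alpha,\beta)
=\frac{de^{d(\alpha+\beta)}}{(e^{d\alpha}+e^{d\beta}-1)^2}
=\frac{de^{d|\beta-\alpha|}}{(1-e^{-d\min(\alpha,\beta)}+e^{d|\beta-\alpha|})^2}.
\]

\subsection{Convergence theorem}

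\begin{theorem}
\label{th:main}
Let $d>0$, $N\geq2d$, $p=d/N$ and $\varepsilon=d(d+1)/N$. The solution of the
mean-field recursion~\eqref{eq:mf} satisfies
\begin{align}
S(i,j)&=e^{\pm3\varepsilon}\,\mS_\infty\bigl(\tfrac{i-1}{N},\tfrac{j-1}{N}\bigr)
&&\text{for }1\leq i,j\leq N+1,\label{eq:thS}\\
\tilde{\mD}_N(\alpha,\beta)&=e^{\pm8\varepsilon}\,\mD_\infty(\alpha,\beta)
&&\text{for }\alpha,\beta\in[0,1].\label{eq:thD}
\end{align}
In particular, $|\tilde{\mD}_N-\mD_\infty|\leq d(e^{8\varepsilon}-1)$. For fixed
$d$, $\tilde{\mD}_N$ thus converges to $\mD_\infty$ uniformly on $[0,1]^2$ as
$N\to\infty$.
\end{theorem}

The last sentence is Theorem~1 of~\cite{mpr}. The proof is in
Appendix~\ref{app:main}. Since the error is multiplicative, the estimate also
describes the rare pairs of mates whose ranks are far apart. We note two
consequences:
\begin{itemize}
\item the ratio $\tilde{\mD}_N/\mD_\infty$ still tends to $1$ uniformly if $d$
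varies with $N$ and $d=o(\sqrt N)$;
\item for fixed $d$, the mean-field probability $S(i,N+1)$ that a node of scaled
rank $\alpha$ stays single tends to $1/(1+e^{-d\alpha}(e^d-1))$.\footnote{The
corresponding corollary in~\cite{mpr} has $e^{-d}$ in place of $e^d$, which is a
misprint.}
\end{itemize}

\subsection{Exact model}

The mean-field values are not the true probabilities. For instance,
$D(2,3)=pq(1-pq)$ whereas $D^*(2,3)=pq^2$, as noticed in~\cite{gai}. The next
theorem involves no independence assumption.

\begin{theorem}
\label{th:exact}
For $0<p<1$ and $1\leq i<j$, let
\[
\Delta(i,j)=\frac{pq^{j-i-1}}{(1+q^{j-i-2}-q^{j-3})^2}.
\]
Then
\begin{equation}
\Delta(i,j)\leq D^*(i,j)\leq\Bigl(1+\frac{6p}{q^3}\Bigr)\Delta(i,j).
\label{eq:exact}
\end{equation}
If $d>0$ is fixed and $p=d/N$, then $\tilde{\mD}^*_N=\mD_\infty+O(1/N)$ uniformly
on $[0,1]^2$ as $N\to\infty$, with a constant that depends only on $d$.
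\end{theorem}

The lower bound is attained in the simplest cases, where it gives
$D^*(1,j)=pq^{j-2}$ and $D^*(2,3)=pq^2$. The proof is in
Appendix~\ref{app:exact}.

\section{Acyclic and distance-based preferences}
\label{sec:other}

For geometric and random acyclic preferences, the mean-field assumptions
of~\cite{mpr} lead to the recursion
\begin{equation}
S_R(1)=1,\qquad S_R(K+1)=S_R(K)-pS_R(K)^2.
\label{eq:sr}
\end{equation}
Its fluid limit~\cite[Theorem~2]{mpr} also follows from a telescoping sum, by the
standard device of taking reciprocals. We include it for completeness. The
statement concerns the recursion only.

\begin{theorem}
For $0<p<1$ and $K\geq1$, the solution of~\eqref{eq:sr} satisfies
\[
\frac{q}{1+p(K-1)}\leq S_R(K)\leq\frac{1}{1+p(K-1)}.
\]
If $d=p(N-1)$ is fixed, the linear interpolation of the points
$(\frac{K-1}{N-1},S_R(K))$ converges to $1/(1+d\alpha)$ uniformly on $[0,1]$.
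\end{theorem}

\begin{proof}
By induction, $0<S_R\leq1$. Hence
$\frac{1}{S_R(K+1)}-\frac{1}{S_R(K)}=\frac{p}{1-pS_R(K)}$ lies between $p$ and
$p/q$, and summing gives the bounds. The convergence follows because $q\to1$ and
the limit is uniformly continuous.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For simple matchings with node-based preferences, the mean-field fluid limit
follows from the symmetry of $D$ and a telescoping sum. In the true model, an
exponential of the number of single nodes has a linear mean recursion and a small
variance, which gives the same limit. Both arguments use the fact that a node has
at most one mate, and we make no claim about the multiple matchings also
discussed in~\cite{mpr}.

\begin{thebibliography}{9}

\bibitem{ahhl}
O.~Angel, A.~E. Holroyd, T.~Hutchcroft, and A.~Levy.
\newblock Mallows permutations as stable matchings.
\newblock arXiv:1802.07142, 2018.

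\bibitem{bg}
A.~Borodin and V.~Gorin.
\newblock A stochastic telegraph equation from the six-vertex model.
\newblock arXiv:1803.09137, 2018.

\bibitem{dfp}
M.~Dyer, A.~Frieze, and B.~Pittel.
\newblock The average performance of the greedy matching algorithm.
\newblock {\em Ann. Appl. Probab.}, 3(2):526--552, 1993.

\bibitem{gai}
A.-T. Gai, F.~Mathieu, F.~de~Montgolfier, and J.~Reynier.
\newblock Stratification in P2P networks: application to BitTorrent.
\newblock In {\em ICDCS}, 2007. arXiv:cs/0612130.

\bibitem{gp}
A.~Gladkich and R.~Peled.
\newblock On the cycle structure of Mallows permutations.
\newblock arXiv:1601.06991, 2016.

\bibitem{mj}
A.~Mastin and P.~Jaillet.
\newblock Greedy online bipartite matching on random graphs.
\newblock arXiv:1307.2536, 2013.

\bibitem{mpr}
F.~Mathieu, G.~Postelnicu, and J.~Reynier.
\newblock The stable configuration in acyclic preference-based systems.
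\newblock INRIA Research Report 6628, 2008. arXiv:0809.0833.

\bibitem{starr}
S.~Starr.
\newblock Thermodynamic limit for the Mallows model on $S_n$.
\newblock arXiv:0904.0696, 2009.

\bibitem{thomas}
H.~C. Thomas.
\newblock Heterogeneous ion exchange in a flowing system.
\newblock {\em J. Amer. Chem. Soc.}, 66:1664--1666, 1944.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

Put $x_i=p(i-1)$. All indices lie in $\{1,\ldots,N+1\}$, and we have
$p\leq\frac12$ and $\varepsilon=Np^2+p$. We use the function
\[
F(i,j)=\exp\Bigl(x_i+x_j-p\sum_{k<i}\sum_{l<j}D(k,l)\Bigr)
\]
in two steps:
\begin{itemize}
\item a double count shows that $S(i,j)F(i,j)$ is close to $e^{x_i}$;
\item a telescoping sum shows that $F(i,j)$ is close to $e^{x_i}+e^{x_j}-1$.
\end{itemize}

\subsection{Double count}

In the double sum, row $k$ contributes $1-S(k,j)$. Since $D$ is symmetric, column
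$l$ contributes $1-S(l,i)$. Therefore
\begin{equation}
\log F(i,j)=x_j+p\sum_{k<i}S(k,j)=x_i+p\sum_{l<j}S(l,i).
\label{eq:double}
\end{equation}
By~\eqref{eq:mf}, $S(i,l+1)=S(i,l)(1-pS(l,i))$ for $l\neq i$, and
$S(i,i+1)=S(i,i)$. Thus
\[
S(i,j)=\prod_{l<j,\ l\neq i}\bigl(1-pS(l,i)\bigr),
\]
and $0<S(i,j)\leq1$ by induction on $i+j$. As $|\log(1-t)+t|\leq t^2$ on
$[0,\frac12]$, the logarithm of this product differs from $-p\sum_{l<j}S(l,i)$ by
at most $Np^2+p=\varepsilon$, where the $p$ accounts for the omitted term $l=i$.
The last expression in~\eqref{eq:double} then gives
\begin{equation}
S(i,j)F(i,j)=e^{\pm\varepsilon}e^{x_i}.
\label{eq:SF}
\end{equation}

\subsection{Telescoping sum}

For $0<s\leq1$ we have $ps\leq e^{ps}-1\leq s(e^p-1)\leq pse^p$, so
$e^{ps}-1=e^{\pm\varepsilon}s(e^p-1)$. The middle expression
in~\eqref{eq:double} and Equation~\eqref{eq:SF} yield
\[
F(k+1,j)-F(k,j)=F(k,j)\bigl(e^{pS(k,j)}-1\bigr)
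=e^{\pm2\varepsilon}\bigl(e^{x_{k+1}}-e^{x_k}\bigr).
\]
We sum these positive terms over $k<i$ and add $F(1,j)=e^{x_j}$:
\begin{equation}
F(i,j)=e^{\pm2\varepsilon}\bigl(e^{x_i}+e^{x_j}-1\bigr).
\label{eq:F}
\end{equation}
Dividing~\eqref{eq:SF} by~\eqref{eq:F} proves~\eqref{eq:thS}.

Both cases of~\eqref{eq:scaling} equal $d\,S(i,j)S(j,i)$, so
$\tilde{\mD}_N(\alpha,\beta)
=e^{\pm6\varepsilon}\mD_\infty(\frac{i-1}{N},\frac{j-1}{N})$.
Finally, $|\partial_\alpha\log\mD_\infty|=d\,|1-2\mS_\infty|\leq d$, and the same
bound holds for $\partial_\beta$ by symmetry. Moving each argument by at most
$1/N$, from $(\frac{i-1}{N},\frac{j-1}{N})$ to $(\alpha,\beta)$, changes
$\log\mD_\infty$ by at most $2p\leq2\varepsilon$. This
proves~\eqref{eq:thD}.\hfill$\square$

\section{Proof of Theorem~\ref{th:exact}}
\label{app:exact}

Fix $i<j$. The argument has three steps:
\begin{itemize}
\item we remove $i$ and $j$, and write $D^*(i,j)$ in terms of $\E[X^{-2}]$ for a
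random variable $X\geq1$;
\item we compute the mean of $X$ and bound its variance;
\item we replace $X$ by its mean, and rescale.
\end{itemize}

\subsection{Exact formula}

Let $G'$ be the subgraph of $G$ induced by $\{1,\ldots,j-1\}\setminus\{i\}$, and
let $C'$ be its stable configuration. Call $1,\ldots,i-1$ the \emph{top} nodes.
Let $B$ be the set of top nodes that are single in $C'$, and put $U=|B|$. Let $A$
be the set of nodes of $G'$ that are not mated with a top node in $C'$. Exactly
$i-1-U$ nodes have a top node as their mate, so
\[
|A|=(j-2)-(i-1-U)=j-i-1+U.
\]

If $i$ is single in $C_{j-1}$, then $C_{j-1}$ is stable in $G'$. By uniqueness,
$i$ is therefore single in $C_{j-1}$ if and only if $C_{j-1}=C'$. This holds if
and only if no edge from $i$ to $G'$ is blocking for $C'$, that is, $i$ has no
neighbor in $A$. By the insertion procedure, $i$ and $j$ are thus stable mates
exactly when:
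\begin{itemize}
\item $i$ has no neighbor in $A$;
\item $j$ has no neighbor in $B$;
\item $\{i,j\}$ is an edge.
\end{itemize}
Given $G'$, these conditions concern disjoint sets of pairs, none of which lies
inside $G'$. Hence
\begin{equation}
D^*(i,j)=p\,\E\bigl[q^{|A|+|B|}\bigr]=pq^{j-i-1}\,\E[X^{-2}],
\qquad\text{where }X=q^{-U}\geq1.
\label{eq:DX}
\end{equation}

\subsection{Mean and variance}

Build $C'$ by inserting the $j-2$ nodes of $G'$ from best to worst. Let $\mF_n$
be generated by the edges among the first $n$ of them. Let $U_n$ be the number of
inserted top nodes that are single after $n$ insertions, and put $X_n=q^{-U_n}$.
Then $X_0=1$ and $X_{j-2}=X$.

Given $\mF_n$, the next node is adjacent to none of these $U_n$ nodes with
probability $q^{U_n}=1/X_n$. In that event $U_{n+1}=U_n+1$ if $n<i-1$, because
the newcomer and all earlier nodes are top nodes, and $U_{n+1}=U_n$ if
$n\geq i-1$. In the opposite event the newcomer takes one of the $U_n$ nodes,
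since top nodes are better than all others, and $U_{n+1}=U_n-1$.

Put $c_n=1/q$ for $n<i-1$ and $c_n=1$ for $n\geq i-1$. We have shown that
$X_{n+1}$ equals $c_nX_n$ with conditional probability $1/X_n$, and $qX_n$
otherwise. Therefore
\[
\E[X_{n+1}\mid\mF_n]=c_n+q(X_n-1),\qquad
\Var(X_{n+1}\mid\mF_n)=(c_n-q)^2(X_n-1).
\]

The numbers $m_n=\E X_n-1$ satisfy $m_0=0$ and $m_{n+1}=qm_n+c_n-1$. So
$m_n=(1-q^n)/q$ for $n\leq i-1$, and $m_n$ is multiplied by $q$ at each of the
$j-i-1$ remaining steps. Thus $m_n\leq1/q$ for all $n$, and
\begin{equation}
\mu:=\E X=1+q^{j-i-2}-q^{j-3}.
\label{eq:mu}
\end{equation}
By the law of total variance,
\[
\Var X_{n+1}=q^2\Var X_n+(c_n-q)^2m_n\leq q^2\Var X_n+\frac{(1-q^2)^2}{q^3}.
\]
Starting from $\Var X_0=0$, induction gives $\Var X\leq(1-q^2)/q^3\leq2p/q^3$.

\subsection{Resolution and fluid limit}

We have the algebraic identity
\[
\frac{\mu^2}{X^2}=1-\frac{2(X-\mu)}{\mu}
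+(X-\mu)^2\Bigl(\frac{2}{\mu X}+\frac{1}{X^2}\Bigr).
\]
As $X\geq1$ and $\mu\geq1$, the last factor lies in $[0,3]$. Taking expectations,
\[
1\leq\mu^2\,\E[X^{-2}]\leq1+3\Var X\leq1+\frac{6p}{q^3}.
\]
With~\eqref{eq:DX} and~\eqref{eq:mu}, this proves~\eqref{eq:exact}.

Now fix $d$, and let $p=d/N$, $i=\lfloor N\alpha\rfloor+1$ and
$j=\lfloor N\beta\rfloor+1$. The error terms below are uniform in $\alpha$ and
$\beta$. We have $q^k=e^{-dk/N}+O(1/N)$ for $-1\leq k\leq N$. Since $\mu\geq1$,
Equation~\eqref{eq:exact} gives, for $i<j$,
\[
ND^*(i,j)
=\frac{de^{-d(\beta-\alpha)}}{(1+e^{-d(\beta-\alpha)}-e^{-d\beta})^2}+O(1/N)
=\mD_\infty(\alpha,\beta)+O(1/N).
\]
The case $i>j$ follows by symmetry. For $i=j$, we sum this estimate over $l<i$
and obtain a Riemann sum of the smooth function
$\mD_\infty=-\partial_\beta\mS_\infty$. As $\mS_\infty(\alpha,0)=1$,
\[
S^*(i,i)=1-\int_0^\alpha\mD_\infty(\alpha,x)\,\mathrm{d}x+O(1/N)
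=\mS_\infty(\alpha,\alpha)+O(1/N).
\]
Here $|\alpha-\beta|<1/N$, so $d\,S^*(i,i)^2=\mD_\infty(\alpha,\beta)+O(1/N)$ as
well.\hfill$\square$

\end{document}
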